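\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cond}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\loss}{\mathcal{L}_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
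\newcommand{\bin}{\mathrm{Bin}}
\newcommand{\eps}{\epsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\title{Learning Single Neurons up to the Noise Level\\ under $L_2$-Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-free learning of a single neuron under the $L_2$-Massart noise of Diakonikolas, Kane, Ren and Sun. In this model, the target neuron has conditional mean squared error at most $4\eta$ at every point. Approximating the optimal loss is known to be hard for Statistical Query (SQ) algorithms. We ask whether the noise level $4\eta$ itself can be reached, as it can for Massart halfspaces.

For bounded labels and arbitrary weights, we achieve loss $4\eta+\eps$, for any fixed $\eps>0$, in quasi-polynomial time for every monotone activation. The time is polynomial for every continuous unbounded monotone activation, including the ReLU. In contrast to binary classification, the exponent of the dimension must in general grow as $\eps\to0$. We prove an SQ lower bound of $d^{\Omega(\log(1/\eps))}$ for the ReLU, exponential and sigmoid activations. Our algorithm runs in time $d^{O(\log^2(1/\eps))}$ for the ReLU and $d^{O(\log(1/\eps))}$ for the exponential. For halfspaces with real labels there is a sharp threshold: time $\poly(d,1/\eps)$ suffices if $\eta\le1/4$, and is impossible for SQ algorithms if $\eta>1/4$.
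\end{abstract}

\section{Introduction}

A single neuron is a function $\bx\mapsto f(\langle\bw,\bx\rangle)$, where $\bw\in\R^d$ is unknown and the activation $f:\R\to\R$ is monotone, which in this paper means non-decreasing. Given i.i.d.\ examples $(\bX,Y)$, a learner seeks an efficiently computable hypothesis $h$ with small loss $\loss(h):=\E[(h(\bX)-Y)^2]$. When both the marginal of $\bX$ and the label noise are arbitrary, there is strong evidence that the loss $\opt$ of the best neuron cannot be efficiently approximated within a constant factor~\cite{DKMR22}.

For halfspaces, a well understood way to restrict the noise is the Massart model, in which each label is flipped with an unknown probability of at most $\eta<1/2$. Approximating the optimal error remains SQ-hard there~\cite{DK22,NT22}. What makes the model useful is that the \emph{noise level} is within reach: error $\eta+\eps$ can be achieved in time $\poly(d,1/\eps)$ under every marginal~\cite{DGT19,CKMY20,DKT21}. Diakonikolas, Kane, Ren and Sun~\cite{DKRS22} proposed the following analogue for real labels.

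\begin{definition}[$L_2$-Massart Noise~\cite{DKRS22}]
Let $\eta>0$. A distribution of $(\bX,Y)$ on $\R^d\times\R$ is \emph{$\eta$-$L_2$-Massart} for the activation $f$ if, for some $\bw\in\R^d$, almost surely
\[
\E\big[(Y-f(\langle\bw,\bX\rangle))^2\mid\bX\big]\le4\eta\;.
\]
We write $\sigma:=2\sqrt\eta$, so that the noise level is $\sigma^2=4\eta$.
\end{definition}

With $f=\sign$ and labels in $\{\pm1\}$, this is the usual Massart condition. In general it is much more permissive. No label needs to be correct, and the adversary may shift the conditional mean by $\sigma$, in either direction, at every point.

The negative half of the theory for halfspaces was transferred to this model in~\cite{DKRS22}. For a large class of activations and a suitable constant $\eta$, it is SQ-hard to reach loss $1/\mathrm{polylog}(d)$, even when $\opt$ is far smaller. To our knowledge, the positive half has not been considered. The ReLU regression algorithm of~\cite{DPT21} needs most labels to be exactly correct and the marginal to be anti-concentrated. The Massart generalized linear models of~\cite{CKMY20,CKST24} have binary labels. Distribution-free guarantees for arbitrary label noise~\cite{GKKT17,GGKS23} deteriorate with the norms of $\bw$ and $\bX$. We therefore ask:
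\begin{center}
\emph{For which activations, and at what cost, can loss $4\eta+\eps$ be achieved\\ under $L_2$-Massart noise, with no assumption on the marginal or the weights?}
\end{center}
No better bound in terms of $\eta$ is possible, as the labels $f(\langle\bw,\bX\rangle)\pm\sigma$ with a uniformly random sign show.

\subsection{Our Results}

Throughout, labels are bounded by $|Y|\le B$ and $d\ge2$. Our algorithms succeed with probability $9/10$, and their running time counts samples and arithmetic operations. The first guarantee depends on the jumps of $f$, viewed as a function on the projective line $\R\cup\{\infty\}$.

\begin{definition}[Short Jumps]
The jump of a monotone $f$ at $t\in\R$ is $f(t^+)-f(t^-)$. It is \emph{short} if it is less than $2\sigma$. The jump at $\infty$ is $f(+\infty)-f(-\infty)$. It is \emph{short} if $f(t)-f(-t)<2\sigma$ for all $t$. Let $J=J(f,\sigma)\in[0,2\sigma]$ be the supremum of the short jumps.
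\end{definition}

\begin{theorem}[Polynomial-Time Learning]\label{thm:poly}
Fix a monotone $f$ and $\eta,B,\eps>0$. There is a $\poly(d)$-time algorithm that, given samples from any $\eta$-$L_2$-Massart distribution for $f$, outputs $h$ with
\[
\loss(h)\le(\sigma+J/2)^2+\eps\;.
\]
\end{theorem}

The bound is always at most $16\eta+\eps$. It equals $4\eta+\eps$ for every continuous unbounded activation, such as the ReLU, leaky ReLU and softplus. Loss $4\eta+\eps$ also follows for a continuous bounded activation if the labels lie in $[\inf f,\sup f]$, because when the jump at $\infty$ is short, the midpoint of that interval already has loss at most $\sigma^2$. With quasi-polynomial time, the jumps play no role.

\begin{theorem}[Every Monotone Activation]\label{thm:quasi}
Fix a monotone $f$ and $\eta,B,\eps>0$. Loss $4\eta+\eps$ can be achieved under $\eta$-$L_2$-Massart noise in time $d^{O(\log d)}$.
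\end{theorem}

The constants in these two exponents depend on $f,\eta,B$ and $\eps$. For specific activations we obtain explicit bounds.

\begin{theorem}[Explicit Running Times]\label{thm:explicit}
Let $0<\eps\le B^2/2$. Loss $4\eta+\eps$ can be achieved under $\eta$-$L_2$-Massart noise in the following times, where the implied constants are universal:
\begin{enumerate}
\item $d^{O(\log^2(B^2/\eps))}$ for $f=\relu$ and every $\eta$;
\item $d^{O(\log(B^2/\eps))}$ for $f(t)=e^t$ and every $\eta$;
\item $\poly(d,B^2/\eps)$ for $f=\sign$ and $\eta\le1/4$.
\end{enumerate}
\end{theorem}

The binary case suggests that time $\poly(d,1/\eps)$ should always suffice. For SQ algorithms this is false. We say that a monotone $f$ has an \emph{exponential tail} if $f(-\infty)$ is finite and $f(t)-f(-\infty)=\Theta(e^{ct})$ as $t\to-\infty$, for some $c>0$. Examples are the exponential, softplus, logistic and $\tanh$ activations.

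\begin{theorem}[SQ Hardness of Reaching the Noise Level]\label{thm:sq}
Let $f$ be the ReLU or have an exponential tail, and let $\eta>0$. Alternatively, let $f=\sign$ and $\eta>1/4$. There are constants $c_0,\eps_0,d_0>0$, depending only on $f$ and $\eta$, such that the following holds for $d\ge d_0$ and $2^{-d^{1/3}}\le\eps\le\eps_0$. Any SQ algorithm that achieves loss $4\eta+\eps$ under $\eta$-$L_2$-Massart noise, with probability $2/3$, makes more than $d^{c_0\log(1/\eps)}$ queries or uses a tolerance below $d^{-c_0\log(1/\eps)}$. This holds even if $\bX\in\{0,1\}^d$ and $Y$ takes four values, all within $3\sigma/2$ of $f(-\infty)$.
\end{theorem}

Thus our running time for the exponential activation matches the SQ lower bound, and for the ReLU the two exponents are within a square of each other. For halfspaces, binary labels allow fully polynomial time for all $\eta<1/2$, whereas with real labels the threshold is exactly $\eta=1/4$. Earlier quasi-polynomial SQ lower bounds for Massart noise~\cite{CKMY20,DKKTZ22,DK22,DKRS22} concern errors below the noise level. Theorem~\ref{thm:sq} concerns errors above it.

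\subsection{Technical Overview}

All of our upper bounds use one algorithm. It maintains predictions of $Y$ and $Y^2$. On each level set of these predictions, it lifts $\bX$ to its monomials of degree at most $k$, applies a Forster transform, and looks for a feature correlated with $Y$ or $Y^2$. Such a feature improves the predictions. This is the boosting scheme of multicalibration~\cite{HKRR18,JLPRV21} (see also~\cite{Kal04}), and the use of Forster transforms for Massart noise comes from~\cite{DKT21,DPT21}. Our task is to show that $Y$ has small variance when no feature is found.

Let $T=\langle\bw,\bX\rangle$. If no feature is found, the mean and variance of $Y$ barely change when we reweight by a non-negative low-degree polynomial in $T$. Reweighting also preserves the noise condition. So it suffices to show that some such polynomial makes $f(T)$ nearly constant. An averaging argument shows that some power of an affine function concentrates $T$ near one point $t$ of the projective line, whatever the law of $T$. If the jump at $t$ is short, this gives the bound $(\sigma+J/2)^2$. Otherwise we \emph{divide} the weight by $T-t$. This preserves the concentration and gives the two sides opposite signs, and a suitable quadratic in $Y$ then yields a correlation. To resolve short jumps as well, we use Newman's construction~\cite{New64} with degree $O(\log d)$, in the spirit of~\cite{BRS95,KOS04}.

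For the lower bound, we use the hidden junta framework of~\cite{DKS22,DKRS22} with a new univariate construction. On the flat part of $f$, the labels have mean squared distance at most $\sigma^2$ from $f(-\infty)$. Where $f$ has risen by less than $2\sigma$, the adversary can make this quantity either larger or smaller than $\sigma^2$. It can therefore realize a \emph{signed} measure of excess there. We place this region in the far tail of a binomial and choose the signed measure by extrapolation, so that to polynomials of degree $k$ the excess looks like a constant $2^{-O(k)}$ spread over the whole space.

\section{Preliminaries}

\paragraph{Notation}
Let $\Phi_k(\bx)\in\R^N$ be the vector of all monomials of degree at most $k$ in $\bx\in\R^d$, including the constant, so $N\le(d+1)^k$. We write $\I[\mathcal E]$ for the indicator of an event and set $\sign(0)=1$.

\paragraph{Statistical Query Algorithms}
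An SQ algorithm~\cite{Kea98} sees no samples. It adaptively submits functions $\phi(\bx,y)$ with values in $[-1,1]$, each with a tolerance $\tau$, and receives arbitrary answers within $\tau$ of $\E[\phi(\bX,Y)]$.

\paragraph{Forster Transforms}
We use Theorem~1.5 of~\cite{DTK23} with accuracy $1/2$. Given $n$ nonzero points of $\R^N$, its algorithm runs in strongly polynomial time and with high probability returns one of two objects. The first is an invertible $A$ such that the vectors $A\bz/\|A\bz\|$ have empirical second moment matrix at least $I/(2N)$. The second is a proper subspace $H$ containing more than a $\dim(H)/N$ fraction of the points. The following consequence is standard (cf.~\cite{DKT21}).

\begin{fact}\label{fact:forster}
Given samples of a nonzero random vector $\bz\in\R^N$, one can find, in time $\poly(N,\log(1/\zeta))$ and with probability $1-\zeta$, a subspace $H$ and a linear bijection $A:H\to\R^{\dim H}$ such that $\Pr[\bz\in H]\ge1/(2N)$ and $\bu=A\bz/\|A\bz\|$ satisfies $\E[\bu\bu^\top\mid\bz\in H]\succeq I/(4N)$.
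\end{fact}

\begin{proof}
Run the algorithm on a sample, recursing into any subspace that it returns. This gives $H$ and $A$ such that the empirical mean of $\I[\bz\in H]\langle\bv,\bu\rangle^2$ is at least $1/(2N)$ for every unit $\bv$. Each superlevel set of such a function is the intersection of a subspace with a quadratic inequality, and these sets have VC dimension $\poly(N)$. By uniform convergence, $\poly(N,\log(1/\zeta))$ samples make all these means, and the masses of all subspaces, accurate to $1/(4N)$.
\end{proof}

\paragraph{Rational Approximation}
We also need two classical results.

\begin{fact}[\cite{New64,CMV69}]\label{fact:rational}
(i) For $0<\zeta<1/2$, some rational function of degree $O(\log^2(1/\zeta))$ is within $\zeta$ of $|x|$ on $[-1,1]$. (ii) For all $x\ge0$, the function $1/\sum_{i=0}^nx^i/i!$ is within $2^{-n}$ of $e^{-x}$.
\end{fact}

\section{Generic Learning Algorithm}\label{sec:generic}

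In this section and the next, we divide $Y$, $f$ and $\sigma$ by $B$, and $\eps$ by $B^2$, so that $|Y|\le1$. We assume $\sigma,\eps<1$, as otherwise $h=0$ suffices. With $T=\langle\bw,\bX\rangle$, the noise condition then gives $|f(T)|\le2$ almost surely.

\subsection{Reduction to Stable Distributions}

\begin{definition}[Stable Distribution]\label{def:stable}
A distribution of $(\bX,Y)$ is \emph{$(k,\ell,\tau)$-stable} if there are a subspace $H$ containing $\Phi_k(\bX)$ almost surely and a linear bijection $A:H\to\R^{\dim H}$ such that, for
\[
\rho:=1/\|A\Phi_k(\bX)\|\qquad\text{and}\qquad\bu:=\rho A\Phi_k(\bX)\;,
\]
we have (i) $\E[\bu\bu^\top]\succeq I/(4N)$, and (ii) $|\mathbf{Cov}[g(\bu),Y^i]|\le\tau$ for $i=1,2$ and every monomial $g$ of degree at most $\ell$.
\end{definition}

\begin{proposition}[Generic Learner]\label{prop:generic}
Let $k,\ell\ge1$ and $0<\tau\le\eps/6$. Suppose that every $(k,\ell,\tau)$-stable $\eta$-$L_2$-Massart distribution for $f$ on $\R^d\times[-1,1]$ has $\var[Y]\le\Theta$. Then loss $\Theta+\eps$ can be achieved under $\eta$-$L_2$-Massart noise in time $\poly(N^\ell,1/\tau)$.
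\end{proposition}

\begin{proof}
Let $\gamma=1/\lceil128/\tau^2\rceil$, $\Gamma=\gamma\Z\cap[-1,1]$ and $\mu=\eps/(16|\Gamma|^2)$. We maintain a map $p=(p_1,p_2):\R^d\to\Gamma^2$, initially zero, whose level sets we call cells. Each round proceeds as follows.
\begin{enumerate}
\item Estimate the mass of every cell to within $\mu/2$. Call a cell \emph{heavy} if its estimate is at least $3\mu/2$.
\item For each heavy cell $C$, apply Fact~\ref{fact:forster} to $\Phi_k(\bX)$ conditioned on $\bX\in C$, and let $C'=\{\bx\in C:\Phi_k(\bx)\in H\}$. The \emph{tests} of $C$ are the pair $(C,1)$ and the pairs $(C',g(\bu))$ for monomials $g$ of degree at most $\ell$, including $g=1$.
\item For each test $(S,g)$ and $i=1,2$, estimate $\theta=\E[g\cdot(Y^i-p_i(\bX))\mid\bX\in S]$ to within $\tau/8$. If all estimates are less than $3\tau/8$ in absolute value, output $h=p_1$. Otherwise choose one that is not, and on $S$ replace $p_i$ by the point of $\Gamma$ nearest to $p_i+\sign(\theta)\tau g/4$.
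\end{enumerate}

Consider the potential $\sum_{i=1}^2\E[(Y^i-p_i(\bX))^2]$, which is initially at most $2$. In an update, $|\theta|\ge\tau/4$ and its sign is known. As $|g|\le1$, the update lowers the conditional error on $S$ by at least $\tau^2/16$ before rounding. Rounding costs at most $4\gamma\le\tau^2/32$. Since $S$ has mass at least $\mu/(2N)$, there are at most $128N/(\mu\tau^2)$ updates. We evaluate $p$ by replaying them. With fresh samples in each round, all steps succeed with probability $9/10$ within the stated time.

At termination, every test has $|\theta|\le\tau/2$. Let $C$ be a heavy cell, on which $p=(z_1,z_2)$. Conditioned on $\bX\in C'$, we have
\[
|\mathbf{Cov}[g,Y^i]|=\big|\E[g(Y^i-z_i)]-\E[g]\,\E[Y^i-z_i]\big|\le\tau\;,
\]
so the conditional distribution is stable. It is also $\eta$-$L_2$-Massart, because the conditioning involves only $\bX$. Hence its label variance is at most $\Theta$. The tests $(C,1)$ and $(C',1)$ now give
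\[
\E[(Y-z_1)^2\mid\bX\in C]\le z_2-z_1^2+3\tau/2\le\var[Y\mid\bX\in C']+3\tau\le\Theta+\eps/2\;.
\]
The other cells have total mass at most $2\mu|\Gamma|^2=\eps/8$, so they contribute at most $\eps/2$ to the loss.
\end{proof}

\subsection{Reweighting a Stable Distribution}

Fix a stable $\eta$-$L_2$-Massart distribution, with $\rho$ and $\bu$ as in Definition~\ref{def:stable}. Write
\[
m=\E[Y],\qquad V=\var[Y],\qquad\psi_1=Y-m,\qquad\psi_2=(Y-m)^2-V\;.
\]
Since $\psi_2=(Y^2-\E[Y^2])-2m\psi_1$, every monomial $g$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:monomial}
|\E[g(\bu)\psi_i]|\le3\tau\qquad(i=1,2)\;.
\end{equation}
A \emph{weight} is a function $W\ge0$ of $\bX$ with $0<\E[W]<\infty$. It defines a distribution by $\E_W[\,\cdot\,]=\E[W\,\cdot\,]/\E[W]$. For $\delta\in(0,1)$, we call $W$ \emph{$\delta$-neutral} if $|\E_W[\psi_i]|\le\delta$ for $i=1,2$.

\begin{lemma}\label{lem:neutral}
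Let $W$ be $\delta$-neutral. (a) For every $c\in\R$, $\E_W[(Y-c)^2]\ge V-2\delta$. (b) If under $W$ the value $f(T)$ lies in an interval of length $L$ with probability at least $1-\beta$, then
\[
V\le(\sigma+L/2+4\sqrt\beta)^2+2\delta\;.
\]
\end{lemma}

\begin{proof}
The variance of $Y$ under $W$ is $V+\E_W[\psi_2]-\E_W[\psi_1]^2\ge V-2\delta$, which gives (a). For (b), we may assume that the interval lies in $[-2,2]$. Let $c$ be its midpoint. In the $L_2$ norm under $W$, the noise condition gives $\|Y-f(T)\|\le\sigma$, and $\|f(T)-c\|\le L/2+4\sqrt\beta$. Now apply the triangle inequality and (a).
\end{proof}

The next lemma shows that polynomials in $T$ give neutral weights. The factor $(Y-c)^2$ in its conclusion will allow us to handle jumps of size exactly $2\sigma$.

\begin{lemma}\label{lem:balance}
Suppose that $\ell\ge2$, $V\ge\delta$ and $\tau\le\delta^2/(200N^2)$. For every polynomial $P=P(T)$ of degree at most $k$, every $c\in[-2,2]$ and $i=1,2$,
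\begin{equation}\label{eq:balance}
|\E[\rho P\psi_i]|\le\delta\,\E[\rho|P|(Y-c)^2]\;.
\end{equation}
Consequently, $\rho P$ is $\delta$-neutral whenever $P\ge0$ and $\E[\rho P]>0$. Moreover, if $T$ is supported on at most $k/2$ points, then $V\le\sigma^2+2\delta$.
\end{lemma}

\begin{proof}
Since $P(T)$ is linear in $\Phi_k(\bX)$, we have $\rho P=\langle\bv,\bu\rangle$ for some $\bv$. By homogeneity we may assume that $\|\bv\|=1$, so $|\rho P|\le1$. The absolute values of the coefficients of $\langle\bv,\bu\rangle$ sum to at most $N$, and the same holds for its square. By~\eqref{eq:monomial}, both $|\E[\rho P\psi_i]|$ and $|\E[(\rho P)^2\psi_i]|$ are at most $3N\tau$. Using the identity
\begin{equation}\label{eq:square}
(Y-c)^2=V+(m-c)^2+2(m-c)\psi_1+\psi_2
\end{equation}
and $|m-c|\le3$, we obtain
\[
\E[\rho|P|(Y-c)^2]\ge\E[(\rho P)^2(Y-c)^2]\ge\frac V{4N}-21N\tau\ge\frac\delta{8N}\;.
\]
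As $3N\tau\le\delta^2/(8N)$, this proves~\eqref{eq:balance}. Neutrality follows by taking $c=0$. For the last statement, let $P$ be the square of a Lagrange polynomial that isolates one atom of $T$, and apply Lemma~\ref{lem:neutral}(b) with $L=\beta=0$.
\end{proof}

\section{Concrete Learning Results}

Let $\xi\le1/4$ be a sufficiently small constant multiple of $\eps$. In each proof below, we choose $k,\ell,\tau$ and show that every stable distribution has $V$ at most the target value plus $O(\xi)$. Proposition~\ref{prop:generic}, applied with $\eps/2$, then gives the theorem. Each proof uses a parameter $\delta\le\xi$, so we may assume that $V\ge\delta$. Unless stated otherwise, $\ell=2$ and $\tau=\delta^2/(200N^2)$, and the running time is $\poly(d^k,1/\delta)$.

\subsection{Learning Monotone Neurons in Polynomial Time}

We first describe $f$ near each point of the projective line. Given $\alpha_t>0$, define $L_t(s)=\alpha_t/(s-t)$ for $t\in\R$, and $L_\infty(s)=\alpha_\infty s$. Let
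\[
U_t^\pm=\{s\in\R\setminus\{t\}:\pm L_t(s)>1\}\;.
\]
These are the two sides of an open neighborhood $U_t=U_t^-\cup\{t\}\cup U_t^+$ of $t$.

\begin{lemma}\label{lem:cover}
For each $t\in\R\cup\{\infty\}$, there is $\alpha_t>0$ such that one of the following holds.
\begin{enumerate}
\item[(I)] The set $f(U_t^-\cup U_t^+)\cap[-2,2]$ lies in an interval of length $J+2\xi$.
\item[(II)] There are $a_-,a_+\in[-2,2]$ with $a_+-a_-\ge2\sigma$ such that $f(U_t^+)\subseteq[a_+,a_++\xi]$ and $f(U_t^-)\subseteq[a_--\xi,a_-]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\alpha_t$ sufficiently small. If the jump at $t$ is short, then (I) holds. If $t=\infty$ and $f$ is unbounded, then $|f|>2$ on one side. On the other side, either $|f|>2$ or $f$ varies by at most $\xi$, so (I) holds again. In the remaining cases, let $a_\pm=f(t^\pm)$ for finite $t$, and $a_\pm=f(\pm1/\alpha_\infty)$ for $t=\infty$. Then $a_+-a_-\ge2\sigma$ and the inclusions in (II) hold. So we have (II) unless $a_+>2$ or $a_-<-2$. In that case one side has no value in $[-2,2]$, and we have (I).
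\end{proof}

In case (II), the two sides can be told apart by a combination of $\psi_1$ and $\psi_2$.

\begin{lemma}[Separating Quadratic]\label{lem:separate}
Suppose that $\sqrt V\ge\sigma+2\xi$, and let $a_\pm\in[-2,2]$ satisfy $a_+-a_-\ge2\sigma$. There are $c\in[-2,2]$ and $\varphi=\lambda_1\psi_1+\lambda_2\psi_2$, with $|\lambda_1|+|\lambda_2|\le1/(2\xi)$ and $|\varphi|\le3/\xi$, such that almost surely
\begin{align*}
\E[\varphi\mid\bX]&\ge(\xi/2)\,\E[(Y-c)^2\mid\bX]&&\text{if }f(T)\in[a_+,a_++\xi]\;,\\
-\E[\varphi\mid\bX]&\ge(\xi/2)\,\E[(Y-c)^2\mid\bX]&&\text{if }f(T)\in[a_--\xi,a_-]\;.
\end{align*}
\end{lemma}

\begin{proof}
Let $c$ be the point of $[a_-+\sigma,a_+-\sigma]$ nearest to $m$, and set
\[
\kappa=\frac{m-c}{V+(m-c)^2}\;,\qquad\varphi=(Y-c)-\kappa(Y-c)^2\;.
\]
By~\eqref{eq:square}, $\varphi=(1-2\kappa(m-c))\psi_1-\kappa\psi_2$. We have $|1-2\kappa(m-c)|\le1$ and $|\kappa|\le1/(2\sqrt V)\le1/(4\xi)$. Together with $|Y-c|\le3$, this gives the stated bounds on $\lambda_1,\lambda_2$ and $\varphi$.

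Let $M_i=\E[(Y-c)^i\mid\bX]$, and suppose that $a=f(T)\in[a_+,a_++\xi]$. Then $\sigma\le a-c\le4$. The noise condition reads $M_2-2(a-c)M_1+(a-c)^2\le\sigma^2$, so $M_2\le2(a-c)M_1$. Therefore,
\[
\E[\varphi\mid\bX]=M_1-\kappa M_2\ge\Big(\frac1{2(a-c)}-\kappa\Big)M_2\;.
\]
If $\kappa\le0$, the coefficient of $M_2$ is at least $1/8\ge\xi/2$. If $\kappa>0$, then $m>c$, so $c=a_+-\sigma$ and $a-c\le\sigma+\xi$. The coefficient is then at least
\[
\frac1{2(\sigma+\xi)}-\frac1{2(\sigma+2\xi)}\ge\frac\xi2\;,
\]
where we used $\sigma+2\xi\le\sqrt V\le1$. The second inequality follows by negating $Y$ and $f(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\beta=\delta=\xi^4/10$. Parameterize the projective line by $s=\tan\theta$, with $\theta\in\R/\pi\Z$. By compactness, finitely many of the sets $U_t$ cover it, and there is $\alpha>0$ such that every arc $\{\theta:|\sin(\theta-\omega)|<\alpha\}$ lies in one of them. Let $t_1,\dots,t_r$ be the finite centers of this cover, and let $Z(s)=\prod_i(s-t_i)$. Choose $n$ with $(2n+2)\alpha^2\ge1/\beta$, and set $k=2r+2n+1$. Note that $k$ does not depend on $d$.

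We may assume that $\sqrt V\ge\sigma+2\xi$. By the last statement of Lemma~\ref{lem:balance}, we may also assume that $Z(T)\ne0$ with positive probability.

\paragraph{Localization.}
Let $\theta=\arctan T$. For $\omega\in[0,\pi]$, define
\[
P_\omega=Z(T)^2(\cos\omega+T\sin\omega)^{2n}=Z(T)^2(1+T^2)^n\cos^{2n}(\theta-\omega)\;.
\]
Since $\int_0^\pi\cos^{2n}x\sin^2x\,dx=\frac1{2n+2}\int_0^\pi\cos^{2n}x\,dx$, we have
\[
\int_0^\pi\E[\rho P_\omega\sin^2(\theta-\omega)]\,d\omega=\frac1{2n+2}\int_0^\pi\E[\rho P_\omega]\,d\omega>0\;.
\]
Hence there is an $\omega$ such that $\rho P_\omega$ is a weight under which $\sin^2(\theta-\omega)$ has mean at most $1/(2n+2)$. Let $P$ be this $P_\omega$, scaled so that $\E[\rho P]=1$. By Lemma~\ref{lem:balance}, $\rho P$ is $\delta$-neutral. By Markov's inequality, and because $P$ vanishes at the finite centers, there is a center $t$ such that the event $\mathcal E=\{T\in U_t^-\cup U_t^+\}$ has probability at least $1-\beta$ under $\rho P$.

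\paragraph{Case (I).}
Lemma~\ref{lem:neutral}(b) gives $V\le(\sigma+J/2+\xi+4\sqrt\beta)^2+2\delta=(\sigma+J/2)^2+O(\xi)$, as required.

\paragraph{Case (II).}
We show that this case cannot occur. Since $P$ has a double zero at each finite center, $G=P\cdot L_t$ is a polynomial in $T$ of degree at most $k$, and it vanishes at $t$ if $t$ is finite. We have $\pm G\ge P$ when $T\in U_t^\pm$, and $|G|\le P$ outside $\mathcal E$. Take $c$ and $\varphi$ from Lemma~\ref{lem:separate}. By Lemma~\ref{lem:neutral}(a),
\[
M:=\E\big[\rho|G|(Y-c)^2\,\I[\mathcal E]\big]\ge V-2\delta-9\beta\ge3\xi^2\;.
\]
Using Lemma~\ref{lem:separate} on $\mathcal E$, and $|\varphi|\le3/\xi$ outside it, we get
\[
\E[\rho G\varphi]\ge\xi M/2-3\beta/\xi\ge2\xi M/5\;.
\]
On the other hand,~\eqref{eq:balance} gives $\E[\rho G\varphi]\le\frac\delta{2\xi}(M+9\beta)\le\xi^3M/10$. This is a contradiction, and the proof is complete.
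\end{proof}

\subsection{Learning ReLUs, Exponential Neurons and Halfspaces}

When $f$ has good rational approximations, we can use them in place of the localization step.

\begin{lemma}\label{lem:rational}
Let $Q_0,Q_1$ be polynomials of degree at most $n$, and let $g=Q_1/Q_0$. Suppose that $Q_0\ne0$ and $|g-f|\le\xi$ on $\{t:|f(t)|\le2\}$. For $k=2n$ and $\delta=\xi$, every stable distribution has $V\le(\sigma+\xi)^2+9\xi$.
\end{lemma}

\begin{proof}
The weight $W=\rho Q_0(T)^2$ is $\delta$-neutral. Apply~\eqref{eq:balance} with $c=0$ to the polynomial $Q_0(Q_1-mQ_0)=Q_0^2(g-m)$. Since $|g(T)-m|\le4$, we get $|\E_W[(g(T)-m)\psi_1]|\le4\delta$. Hence,
\[
(\sigma+\xi)^2\ge\E_W[(Y-g(T))^2]\ge\E_W[(Y-m)^2]-2\,\E_W[(g(T)-m)\psi_1]\ge V-9\delta\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For the ReLU and the exponential, dividing $f$ by $B$ amounts to an affine change of its argument, which does not affect degrees.

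For the ReLU, the substitution $x=t/(4-t)$ maps $(-\infty,2]$ onto $(-1,1]$. We have $\relu(t)=4x_+/(1+x_+)$, where $x_+=(x+|x|)/2$. Replacing $|x|$ by the approximation of Fact~\ref{fact:rational}(i), with $\zeta=\xi/4$, satisfies Lemma~\ref{lem:rational} with $n=O(\log^2(1/\xi))$.

For the exponential, write $e^t=2e^{-x}$ with $x=\ln2-t\ge0$. Fact~\ref{fact:rational}(ii) gives $n=O(\log(1/\xi))$.

For the sign, take $k=2$ and $\delta=\xi^2/2$. The assumption $\eta\le1/4$ says that the two values $a_\pm$ of $f$ differ by at least $2\sigma$. Suppose that $\sqrt V\ge\sigma+2\xi$, and take $c,\varphi$ from Lemma~\ref{lem:separate}. If $T=0$ almost surely, then $V\le\sigma^2$, which is excluded. So $\rho T^2$ is a $\delta$-neutral weight, and Lemma~\ref{lem:neutral}(a) shows that $T(Y-c)$ is not almost surely zero. Hence $M=\E[\rho|T|(Y-c)^2]>0$. Lemma~\ref{lem:separate} and~\eqref{eq:balance} give
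\[
\xi M/2\le\E[\rho T\varphi]\le\delta M/(2\xi)=\xi M/4\;,
\]
a contradiction. Therefore $V\le(\sigma+2\xi)^2$.
\end{proof}

\subsection{Reaching the Noise Level for Every Monotone Activation}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Let $\beta=\delta=\xi^2$. By monotonicity, we can choose $t_1<\dots<t_r$, with $r\ge2$ even, that cut $\R$ into open intervals $I_0,\dots,I_r$ such that each set $f(I_j)\cap[-2,2]$ has diameter at most $\xi$. Let $Z(s)=\prod_i(s-t_i)$ and $k=2r$. We will take $\ell=O(\log N)$ and $\tau=\exp(-O(\log^2N))$, with $\tau\le\delta^2/(200N^2)$ and constants depending on $f$ and $\xi$. The running time is then $d^{O(\log d)}$. By Lemma~\ref{lem:balance}, we may assume that $Z(T)\ne0$ with positive probability.

\paragraph{Separating the Intervals.}
The vector $\rho Z(T)(1,T)\in\R^2$ is a nonzero linear function of $\bu$. Scale this linear map to have operator norm $1$, and call the resulting vector $\bb$. Then $\|\bb\|\le1$ and $\E[\|\bb\|^2]\ge1/(4N)$.

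If $T\in I_j$, the direction of $\bb$ is $(-1)^j(1,T)/\sqrt{1+T^2}$. The intervals with even $j$ give arcs with disjoint closures in the closed right half of the unit circle. The intervals with odd $j$ are bounded, so they give arcs with disjoint closures in the open left half. Thus there is $\alpha>0$, depending only on $t_1,\dots,t_r$, such that any arc of angular radius $\alpha$ meets at most one of these $r+1$ arcs. It suffices to find a neutral weight that concentrates the direction of $\bb$.

\paragraph{Definition of the Weight.}
Choose $n=n(\alpha,\beta)$ such that, for all $\vartheta\in[4/5,1]$, the range $|x|>\alpha$ contributes at most a $\beta$ fraction of $\int_{-\pi}^\pi(1+\vartheta\cos x)^ndx$. Let $\gamma=2^{-K}$, where $K=O(\log N)$ is the least integer with $\gamma^2\le\beta/(2^{n+3}N)$. Following~\cite{New64}, set
\[
q(x)=\prod_{j=0}^K(x+2^{-j})^2,\qquad R(x)=\frac{q(x)+q(-x)}2,\qquad S(x)=\frac{q(x)-q(-x)}{2x}\;.
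\]
Both $R$ and $S$ are even polynomials with non-negative coefficients. For $x\ge0$ we have $0\le q(-x)\le q(x)$, so $\vartheta(x):=xS(x)/R(x)$ lies in $[0,1]$. For $x\in[\gamma,1]$, some $j$ has $2^{-j}\le x\le2^{1-j}$. This gives $q(-x)\le q(x)/9$, and hence $\vartheta(x)\ge4/5$.

Let $\theta$ be the polar angle of $\bb$, and let $\mathbf e_\omega$ be the unit vector at angle $\omega$. Define
\begin{align*}
W_\omega&=\|\bb\|^2\big(R(\|\bb\|)+S(\|\bb\|)\langle\bb,\mathbf e_\omega\rangle\big)^n\\
&=\|\bb\|^2R(\|\bb\|)^n\big(1+\vartheta(\|\bb\|)\cos(\theta-\omega)\big)^n\ge0\;.
\end{align*}
The first expression shows that $W_\omega$ is a polynomial in $\bu$ of degree at most $\ell:=2+n(2K+2)$. The absolute values of its coefficients sum to $N^{O(\ell)}$.

\paragraph{Choice of $\omega$.}
Let $M$ be the average of $\E[W_\omega]$ over a uniform angle $\omega$. By Jensen's inequality and the monotonicity of $R$ on $[0,1]$,
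\[
M\ge\E[\|\bb\|^2R(\|\bb\|)^n]\ge R(\gamma)^n\big(\E[\|\bb\|^2]-\gamma^2\big)\ge R(\gamma)^n/(8N)\;.
\]
Let $E_\omega$ be the contribution to $\E[W_\omega]$ from points whose angle $\theta$ is farther than $\alpha$ from $\omega$. Points with $\|\bb\|<\gamma$ contribute at most $2^n\gamma^2R(\gamma)^n\le\beta M$ to $E_\omega$. By the choice of $n$, the other points contribute at most $\beta M$ on average. So the average of $E_\omega$ is at most $2\beta M$, and some $\omega$ satisfies
\[
\E[W_\omega]-E_\omega/(4\beta)\ge M/2\;.
\]
For this $\omega$, we have $E_\omega\le4\beta\,\E[W_\omega]$. Thus, under $W_\omega$, the variable $T$ lies in a single interval $I_j$ with probability at least $1-4\beta$. Moreover, $R(\gamma)\ge R(0)=2^{-K(K+1)}$, so $\E[W_\omega]\ge M/2\ge\exp(-O(\log^2N))$. By~\eqref{eq:monomial}, $W_\omega$ is $\delta$-neutral for a suitable $\tau=\exp(-O(\log^2N))$. Lemma~\ref{lem:neutral}(b) now gives $V\le(\sigma+\xi/2+8\xi)^2+2\xi^2=\sigma^2+O(\xi)$.
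\end{proof}

\section{SQ Hardness of Reaching the Noise Level}

We now drop the normalization of Section~\ref{sec:generic}. Our hard instances use the following property of the activation.

\begin{cond}\label{cond:flat}
Let $k\ge1$ be an integer and $0<\Delta\le\sigma/2$. There are $a\in\R$ and an affine function $t(j)$ such that $F_j:=f(t(j))-a$ satisfies (i) $\Delta\le F_j\le2\sigma-\Delta$ for integers $0\le j\le k$, and (ii) $|F_j|\le2^{-38k}\Delta$ for integers $2k\le j\le100k$.
\end{cond}

\subsection{Construction of the Univariate Distribution}

Let $\bin$ denote the binomial distribution with $100k$ trials and bias $1/2$.

\begin{proposition}\label{prop:univariate}
Assume Condition~\ref{cond:flat}, and let $\zeta=2^{-36k}\sigma\Delta$. There is a distribution of pairs $(j,Y)$, with $j\in\{0,\dots,100k\}$ and $Y-a\in\{\pm(\sigma-\Delta),\pm(\sigma+\Delta)\}$, such that:
\begin{enumerate}
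\item Conditioned on any value of $Y$, the first $k$ moments of $j$ equal those of $\bin$.
\item $\var[Y]=\sigma^2+\zeta$.
\item $\E[(Y-f(t(j)))^2\mid j]\le\sigma^2$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
By translating the labels, we may assume that $a=0$. For signed measures on $\{0,\dots,100k\}$, write $\mu\equiv\mu'$ if their moments of orders $0,\dots,k$ agree.

\paragraph{Moving Mass while Preserving Moments.}
Let $I$ be a set of $k+1$ consecutive points of $\{0,\dots,100k\}$. For every $\mu$ there is a unique signed measure $\Lambda_I\mu\equiv\mu$ supported on $I$. Its masses are the integrals of the Lagrange polynomials of $I$ against $\mu$. Therefore,
\begin{equation}\label{eq:transfer}
\|\Lambda_I\mu\|_1\le\|\mu\|_1\sum_{i=0}^k\frac{(100k)^k}{i!(k-i)!}\le(200e)^k\|\mu\|_1\le2^{10k}\|\mu\|_1\;.
\end{equation}
Let $I=\{50k,\dots,51k\}$, on which $\bin\ge(49/51)^k/(100k+1)\ge2^{-8k}$. Let $\mu_0$ be the restriction of $\bin$ to $\{j<2k\}$. Its mass is at most $2^{-100k}(50e)^{2k}\le2^{-85k}$. Define
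\[
\cW=\bin-\mu_0+\Lambda_I\mu_0\;.
\]
By~\eqref{eq:transfer}, $\cW\ge2^{-9k}$ on $I$. So $\cW$ is a probability measure that vanishes on $\{j<2k\}$ and satisfies $\cW\equiv\bin$.

For a signed measure $\mu$ of total mass $\bar\mu$, let $R\mu=\bar\mu\cW+\Lambda_I(\mu-\bar\mu\bin)$. The operator $R$ is linear, $R\mu\equiv\mu$, and $R\mu=\cW$ whenever $\mu\equiv\bin$. By~\eqref{eq:transfer}, we have the pointwise bound
\begin{equation}\label{eq:R}
|R\mu|\le(1+2\cdot2^{10k}\cdot2^{9k})\|\mu\|_1\cW\le2^{21k}\|\mu\|_1\cW\;.
\end{equation}

\paragraph{Definition of the Distribution.}
Define the \emph{excess} of a label by $e(y)=y^2-\sigma^2$. Note that $e(\sigma+\Delta)\ge\sigma\Delta$ and $e(\sigma-\Delta)\le-\sigma\Delta$. Let $\nu$ be the symmetric distribution on the four labels with mean excess $\zeta$. It gives the pair $\pm(\sigma+\Delta)$ total mass $\frac12+\frac{\zeta-\Delta^2}{4\sigma\Delta}\in[\frac38,\frac58]$, so every label has mass at least $3/16$.

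Let $\cA=\Lambda_{\{0,\dots,k\}}\bin$, with positive and negative parts $\cA^+$ and $\cA^-$. Define non-negative measures on $\{0,\dots,k\}$ by
\[
n_{\sigma+\Delta}=\frac{\cA^+}{|e(\sigma+\Delta)|}\;,\qquad n_{\sigma-\Delta}=\frac{\cA^-}{|e(\sigma-\Delta)|}\;,
\]
and $n_y=0$ for the two negative labels. Then $\sum_ye(y)n_y=\cA$ and $\|n_y\|_1\le2^{10k}/(\sigma\Delta)$. We give the pair $(j,y)$ probability $p_y(j)$, where
\[
p_y=\nu(y)\cW+2\zeta(n_y-Rn_y)\;.
\]
By~\eqref{eq:R}, $2\zeta|Rn_y|\le2^{1-5k}\cW\le\cW/16$, so $p_y\ge0$. Also, $p_y\equiv\nu(y)\bin$. Hence this is a probability distribution with $Y\sim\nu$, and properties 1 and 2 hold.

\paragraph{The Noise Condition.}
For $j\le k$, only the labels $\sigma\pm\Delta$ occur. Both are within $\sigma$ of $F_j$, by Condition~\ref{cond:flat}(i). The values $k<j<2k$ have no mass. For $j\ge2k$, we have $\sum_yp_y(j)\le2\cW(j)$ and
\[
\sum_ye(y)p_y(j)=\zeta\cW(j)-2\zeta(R\cA)(j)=-\zeta\cW(j)\;.
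\]
Thus $\E[Y^2\mid j]\le\sigma^2-\zeta/2\le(\sigma-\zeta/(4\sigma))^2$. Condition~\ref{cond:flat}(ii) gives $|F_j|\le\zeta/(4\sigma)$, and the triangle inequality yields property 3.
\end{proof}

\subsection{Parameter Setting and Proof of Theorem~\ref{thm:sq}}

We first verify Condition~\ref{cond:flat} with $a=f(-\infty)$, for all sufficiently large $k$.
\begin{itemize}
\item For the ReLU, take $t(j)=\sigma(1-j/(2k))$ and $\Delta=\sigma/2$.
\item For the sign with $\sigma>1$, take $t(j)=3k/2-j$ and $\Delta=\min\{\sigma/2,\,2,\,2\sigma-2\}$.
\item For an exponential tail of rate $c$, fix a sufficiently negative $t_0$ with $f(t_0)-a\le\sigma/2$, and take $t(j)=t_0-(40\ln2)j/c$. Then $F_j=\Theta(2^{-40j})$. With $\Delta=F_k$, part (i) follows from monotonicity. Part (ii) holds because $F_{2k}/F_k=O(2^{-40k})$.
\end{itemize}
In each case $\zeta\ge2^{-Ck}$, for a constant $C\ge1$ depending on $f$ and $\eta$. Set $k=\lfloor\log_2(1/\eps)/(2C)\rfloor$ and $s=100k$. For $\eps_0$ small enough, $k$ is sufficiently large and $\zeta\ge\sqrt\eps>2\eps$. Also, $k\le d^{1/3}$. Choose a prime $q$ between $(d-1)/(2s)$ and $(d-1)/s$. For large $d$, we have $q\ge d^{2/3}/400\ge s$.

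\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We embed the distribution of Proposition~\ref{prop:univariate} as a hidden junta~\cite{DKS22,DKRS22}, using the polynomial designs of~\cite{NW94}. One coordinate of $\bX$ always equals $1$. Index $sq$ of the others by $\{1,\dots,s\}\times\mathbb F_q$. For each of the $q^{k+1}$ polynomials $g$ over $\mathbb F_q$ of degree at most $k$, let $S_g=\{(i,g(i)):1\le i\le s\}$. Two distinct such sets share at most $k$ elements.

To sample from $D_g$, draw $(j,Y)$ as in Proposition~\ref{prop:univariate}. Let the restriction of $\bX$ to $S_g$ be a uniformly random $0/1$ vector with $j$ ones, and let the other non-constant coordinates be independent uniform bits. Because of the constant coordinate, $t(j)$ is a linear function of $\bX$. The conditional law of $Y$ given $\bX$ depends only on $j$. By property 3, $D_g$ is therefore $\eta$-$L_2$-Massart for $f$. In the reference distribution $D_*$, all non-constant coordinates are independent uniform bits, and $Y$ has the same marginal as before but is independent of $\bX$.

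Write the density of $D_g$ relative to $D_*$ as $1+H_g$. It is at most $2^s$, so $\E_{D_*}[H_g^2]\le2^s$. For $S\subseteq S_g$, the conditional mean of the parity $\chi_S(\bX)$ given $j$ is a polynomial in $j$ of degree at most $|S|$. By property 1, each $H_g(\cdot,y)$ is thus a combination of parities $\chi_S$ with $S\subseteq S_g$ and $|S|>k$. It follows that the functions $H_g$ are pairwise orthogonal under $D_*$. As in~\cite{Szo09}, Bessel's inequality shows that, for any $\phi$ with $|\phi|\le1$,
\begin{equation}\label{eq:bessel}
\big|\{g:|\E_{D_g}[\phi]-\E_{D_*}[\phi]|>\tau\}\big|\le2^s/\tau^2\;.
\end{equation}

Consider an algorithm that makes at most $d^{k/8}$ queries, each of tolerance at least $d^{-k/8}$. Fix its randomness, answer each query by its mean under $D_*$, and let $h$ be the output. We may clip $h$ to $[a-3\sigma/2,a+3\sigma/2]$, since this does not increase its loss. Apply~\eqref{eq:bessel} to each query, and also to $(h(\bx)-y)^2/(9\sigma^2)$ with $\tau=\zeta/(18\sigma^2)$. For $d\ge d_0$, the total number of exceptional polynomials $g$ is at most
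\[
2^s\big(d^{3k/8}+2^{O(k)}\big)<q^{k+1}/2\;.
\]
For every other $g$, the answers are valid for $D_g$, and
\[
\E_{D_g}[(h(\bX)-Y)^2]\ge\E_{D_*}[(h(\bX)-Y)^2]-\zeta/2\ge\var[Y]-\zeta/2=\sigma^2+\zeta/2>4\eta+\eps\;.
\]
Let the oracle for $D_g$ return the mean under $D_*$ whenever that answer is valid. Averaging over the randomness of the algorithm, we find a $g$ on which it fails with probability greater than $1/2$. Since $k=\Omega(\log(1/\eps))$, the theorem follows.
\end{proof}

\section{Conclusion and Future Directions}

Under $L_2$-Massart noise, the noise level can be reached to any fixed accuracy in quasi-polynomial time for every monotone activation, and in polynomial time when $J=0$. For several standard activations, SQ algorithms cannot reach it in fully polynomial time.

Two gaps remain. First, when $J>0$, we do not know whether the bound $(\sigma+J/2)^2$ can be improved in polynomial time. The simplest case is the sign activation with $\eta>1/4$ and constant $\eps$, where Theorem~\ref{thm:sq} gives no super-polynomial bound. Second, the exponent for the ReLU lies between $\log(1/\eps)$ and $\log^2(1/\eps)$, and it would be interesting to determine it. Our hard instances also use labels below $\inf f$, as the model allows. One may ask how the dependence on $\eps$ changes when the labels are confined to the range of the activation.

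\end{document}
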